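# TILT AVERAGING: AN OSGOOD CRITERION FOR RECOVERING HYPERGRADIENTS FROM VALUE GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ghost hypergradient compares two lower-level solves at one outer point, one of them tilted by τ times the validation loss. We ask whether the solves at *all* tilts, still at that one point, determine the gradient of the optimistic objective Φ. For problems that are smooth in the outer variable and have value bias $O(b(\tau))$, we show that the gradient can be recovered at almost every point where it exists if and only if $\int_0 d\tau/b(\tau)=\infty$. The recovering rule averages ghost hypergradients with inverse-bias weights. It needs no convexity, uniqueness, definability, or differentiability in the model parameters. Quadratic growth is the critical case. There, ghost hypergradients can diverge almost everywhere, even for a smooth strongly convex lower level. Their mean over dyadic tilts nevertheless converges, and in the limit it satisfies the chain rule for Φ along every path. With sufficiently small tilts, $O(\varepsilon^{-2})$ solves give accuracy ε in any dimension, and no adaptive rule at a fixed outer point improves this order. For every flatter Hölder valley, every rule fails almost everywhere on some convex instance with affine Φ.

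## 1 INTRODUCTION

Validation-driven learning needs the derivative of validation performance with respect to an outer variable λ, such as a vector of sample weights. Penalty methods and equilibrium propagation obtain it by an exchange. They hold λ fixed, add a little validation loss to the training objective, and measure the response.

Anonymous (2027) develops this exchange for lower levels with many minimizers. With $F_\tau=\mathcal L_{\rm tr}+\tau\mathcal L_{\rm val}$, define

$$V_\tau(\lambda)=\min_{w\in\mathcal W}F_\tau(w,\lambda),\qquad G=V_0,\qquad \Delta_\tau=\frac{V_\tau-G}{\tau}. \tag{1}$$

As $\tau\downarrow0$, the value gap $\Delta_\tau$ increases to the optimistic objective $\Phi(\lambda)=\min_{w\in S(\lambda)}\mathcal L_{\rm val}(w,\lambda)$, where $S(\lambda)$ is the set of training minimizers. If $w_\tau$ minimizes $F_\tau(\cdot,\lambda)$, the *ghost hypergradient* is

$$d_\tau(\lambda)=\frac{u_\tau(\lambda)-u_0(\lambda)}{\tau},\qquad u_\tau(\lambda)=\nabla_\lambda F_\tau(w_\tau,\lambda). \tag{2}$$

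That paper proves that $d_\tau=\nabla\Delta_\tau$ almost surely at a random outer point. For a Lipschitz validation loss and $0<\theta<1$, it also proves that the error bound

$$\operatorname{dist}(w,S(\lambda))\le\kappa\,(\mathcal L_{\rm tr}(w,\lambda)-G(\lambda))^\theta \tag{3}$$

gives the value bias $\Phi-\Delta_\tau=O(\tau^{\theta/(1-\theta)})$.

Neither result says whether the exchange itself is valid. Suppose we stay at the random point and solve exactly at every tilt. *Do these solves determine $\nabla\Phi(\lambda)$?* The answer changes at $\theta=1/2$.

| Valley | Value bias | At almost every point where Φ is differentiable |
|---|---|---|
| $\theta>1/2$ | $o(\tau)$ | $d_\tau\to\nabla\Phi$ |
| $\theta=1/2$ | $O(\tau)$ | $d_\tau$ can diverge, but $\frac1n\sum_{k<n}d_{2^{-k}}\to\nabla\Phi$ |
| $\theta<1/2$ | $O(\tau^{\theta/(1-\theta)})$ | every rule fails on some instance |

**Contributions.** We make three contributions. First, we identify the exact boundary of recovery as an Osgood condition on the value bias (Theorems 1 and 4). Second, under quadratic growth we obtain a pointwise chain rule for Φ itself, without definability (Theorem 2). Third, we determine the cost of recovery: in the worst case, an exact solve is worth one noisy sample of the hypergradient (Theorems 3 and 5). The finite-budget lower bounds hold even for definable instances.

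## 2 RELATED WORK

**Second-order regularity.** Formula (2) is the estimator of equilibrium propagation (Scellier & Bengio, 2017). The underlying symmetry between training and validation is also used for data selection (Jain et al., 2025). Its error is $O(\tau)$ for strongly convex lower levels with Lipschitz Hessians (Zucchet et al., 2022; Kwon et al., 2023). Extensions to nonconvex lower levels keep second-order smoothness and add error-bound or nondegeneracy conditions (Kwon et al., 2024; Chen et al., 2024). Centered and complex tilts reduce the bias by exploiting smoothness in τ (Laborieux et al., 2021; Laborieux & Zenke, 2022). We assume no derivative in $w$ or τ.

**Definable problems.** Schechtman (2024) shows that limits of gradients of definable families form conservative fields. Closest to our work, Yang et al. (2026) apply this to (2) under a residual error bound. They obtain a chain rule for Φ, and with it almost-everywhere convergence of $d_\tau$. They also show that the limit can be wrong at individual points, and they restore Clarke stationarity by randomizing the outer point. We keep the outer point fixed. We show that almost-everywhere convergence fails without definability, and that averaging over tilts restores both convergence and the chain rule.

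**Averaging across scales.** Projections onto convex sets can lack directional derivatives (Kruskal, 1969; Shapiro, 1994), so divergence at a single point is classical. Logarithmic averaging of oscillating limits appears in Bedford & Fisher (1992). Our Lemma 1 is a weighted, one-sided relative of the laws of the iterated logarithm for lacunary series and for Bloch and Zygmund functions (Weiss, 1959; Makarov, 1985; Anderson & Pitt, 1989). Our impossibility proof embeds the translation problem of Shepp (1965) in a convex lower level. We know of no earlier work linking these ideas to hypergradients or characterizing recovery by the value bias.

## 3 PROBLEM AND BIAS GAUGES

The outer variable ranges over an open convex set $U\subseteq\mathbb R^m$. The feasible set $\mathcal W$ does not depend on λ.

**Assumption 1** (Outer smoothness)**.** For $\tau\in[0,1]$, the minimum in (1) is attained, and each $F_\tau(w,\cdot)$ has a β-Lipschitz gradient on $U$. Moreover, $\Delta_\tau\to\Phi$ pointwise.

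The last condition holds for continuous losses on a compact set. Assumption 1 thus covers sample reweighting over any compact model class with continuous losses and regularizer. Concavity of $\tau\mapsto V_\tau$ makes $\Phi-\Delta_\tau$ nonnegative and nondecreasing in τ.

**Definition 1** (Gauge)**.** A *gauge* is a positive function $b$ on $(0,1]$ with $b(1)=1$ such that $b(\tau)/\tau$ is nonincreasing and $b(\tau)/\tau^\alpha$ is nondecreasing for some $\alpha\in(0,1]$. It is *Osgood* if $\int_0^1d\tau/b(\tau)=\infty$.

For $\theta\le1/2$, the error bound (3) corresponds to $b(\tau)=\tau^{\theta/(1-\theta)}$, which is Osgood only at $\theta=1/2$. A gauge comparable to $\tau\log^q(1/\tau)$ near zero is Osgood exactly when $q\le1$.

**Definition 2** (Fixed-point rule)**.** A *solve* at $(\lambda,\tau)$ reports a minimizer $w_\tau$, together with both losses and their available first derivatives at $(w_\tau,\lambda)$. A *rule* estimates $\nabla\Phi(\lambda)$ measurably from λ and from solves at that same λ. It may choose its tilts $\tau\in[-1,1]$ adaptively.

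Our upper bounds use only nonnegative tilts. Allowing negative ones makes the lower bounds cover centered differences as well as extrapolation.

## 4 TILT-AVERAGED ORACLE AND ALGORITHM

Given a gauge, set for $k\ge0$

$$\tau_k=2^{-k},\quad b_k=b(\tau_k),\quad \omega_k=\frac{\tau_k}{b_k},\quad h_k=\sqrt{\tau_kb_k},\quad I_n=\sum_{k<n}\omega_k. \tag{4}$$

Then $\omega_k\le1$, $h_{k+1}\le h_k/\sqrt2$, and $I_n/2\le\int_{\tau_n}^1d\tau/b(\tau)\le I_n$. The gauge is therefore Osgood exactly when $I_n\to\infty$.

> **ALGORITHM 1** TILT-AVERAGED GHOST
>
> **Input:** outer point λ, gauge $b$, number of tilts $n$
>
> 1. Solve the base problem and read $u_0$.
> 2. For $k=0,\dots,n-1$, solve at tilt $\tau_k$ and form $d_{\tau_k}$ by (2).
> 3. Return $\bar d_n(\lambda)=I_n^{-1}\sum_{k<n}\omega_k\,d_{\tau_k}(\lambda)$.

The weights have a simple motivation. The value error at tilt $\tau_k$ has height at most about $b_k$ and upward curvature at most about $1/\tau_k$. It can therefore oscillate with wavelength $h_k$ and squared slope $1/\omega_k$. Slopes at well-separated wavelengths behave like independent centered noise, so $\omega_k$ is an inverse-variance weight and $I_n$ is the total information.

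## 5 MAIN THEORY

This section gives (i) almost-everywhere recovery, (ii) a chain rule along every path, and (iii) a dimension-free bound on the number of solves. Appendix A contains the proofs.

**Theorem 1** (Recovery under the Osgood condition)**.** *Let Assumption 1 hold and let $b$ be an Osgood gauge. Let $E_b$ be the set of λ at which Φ is differentiable and $\Phi(\lambda)-\Delta_\tau(\lambda)=O(b(\tau))$. For almost every $\lambda\in E_b$ and every choice of minimizers,*

$$\bar d_n(\lambda)\longrightarrow\nabla\Phi(\lambda). \tag{5}$$

*If Φ has a locally Hölder gradient, then for almost every $\lambda\in E_b$,*

$$\|\bar d_n(\lambda)-\nabla\Phi(\lambda)\|=O\Big(\sqrt{\log\log I_n\,/\,I_n}\Big). \tag{6}$$

The bias hypothesis is pointwise. Its constant may depend arbitrarily on λ, and nothing is assumed about the bias at neighboring points. When the bias is uniformly $o(\tau)$, averaging is unnecessary (Remark 1).

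The exceptional null set cannot be removed, in line with the pointwise failures found by Yang et al. (2026). Take $\mathcal W=\mathbb R^2_+$, $\mathcal L_{\rm tr}=\frac12\|w\|^2-\lambda(w^{(1)}+w^{(2)})$, and $\mathcal L_{\rm val}=w^{(1)}-w^{(2)}$. Then $\Phi\equiv0$, but $d_\tau(0)=-1$ for every $\tau>0$.

**Assumption 2** (Quadratic valley)**.** $\mathcal W\subseteq\mathbb R^d$, each $S(\lambda)$ is closed, and (3) holds on $\mathcal W\times U$ with $\theta=1/2$. Both $\mathcal L_{\rm val}$ and $\nabla_\lambda\mathcal L_{\rm tr}$ are $L$-Lipschitz in $w$, and $\|\nabla_\lambda\mathcal L_{\rm val}\|\le L$. We write $K=\beta+L+\kappa^2L^2$.

**Theorem 2** (Chain rule for the optimistic objective)**.** *Under Assumptions 1–2, take $b(\tau)=\tau$, so that $\bar d_n=\frac1n\sum_{k<n}d_{2^{-k}}$. Then Φ is $K$-Lipschitz and (5) holds almost everywhere in $U$. Moreover, let $\gamma:[0,1]\to U$ be absolutely continuous. For almost every $t$ and every choice of minimizers,*

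$$\frac{d}{dt}\Phi(\gamma(t))=\lim_{n\to\infty}\langle\bar d_n(\gamma(t)),\dot\gamma(t)\rangle. \tag{7}$$

Convergence of the path *integrals* already follows from $\Delta_\tau\to\Phi$. Identity (7) is pointwise, and it holds even for paths inside the exceptional set of (5). The cluster points of $\bar d_n(\lambda)$ thus form a bounded, everywhere nonempty field that integrates exactly to Φ.

**Theorem 3** (Dimension-free number of solves)**.** *Let Assumptions 1–2 hold, and let $X$ have a density $p\in C^1_c(U)$. Let $0<\tau\le\min\{1,m/\|\nabla p\|_{L^1}\}$ and $t_i=\tau(2m)^{-i}$. For every $n\ge1$,*

$$\mathbb E\Big\|\frac1n\sum_{i<n}d_{t_i}(X)-\nabla\Phi(X)\Big\|^2\le\frac{10K^2}{n}+r(\tau), \tag{8}$$

*where $r$ depends on the instance and on $p$, but not on $n$, and $r(\tau)\to0$ as $\tau\downarrow0$. If $\nabla\Phi$ is $(K/\tau)$-Lipschitz, the left side is at most $20K^2/n$.*

## 6 EXACT INSTANCES AND LOWER BOUNDS

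All lower bounds use sample reweighting with one weight $\lambda\in U=(0,1)$, two model parameters, and linear losses:

$$\mathcal L_{\rm tr}(w,\lambda)=\lambda\,w^{(1)}+R(w),\qquad\mathcal L_{\rm val}(w)=w^{(2)},\qquad w\in\mathbb R^2. \tag{9}$$

Only the regularizer varies between instances. Appendix B contains the proofs.

### 6.1 A regularizer with one oscillation per octave

Fix a gauge and extend it by $b(\tau)=\tau$ for $\tau\ge1$. Let $B$ be the even $C^1$ function with $B(0)=0$ and $B''(\tau)=b(|\tau|)/|\tau|$ for $\tau\neq0$.

Fix a nonincreasing, piecewise polynomial $C^2$ function ϑ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $\chi_k(\tau)=\vartheta(2^k|\tau|)-\vartheta(2^{k+1}|\tau|)$. Then $\chi_k$ vanishes unless $\tau_k/2<|\tau|<2\tau_k$, and $\sum_{k\ge0}\chi_k(\tau)=1$ for $0<|\tau|\le1$.

An instance is specified by $a\in[-1,1]$ and points $\xi_{-1},\xi_0,\xi_1,\dots$ of the unit disc. With $\zeta_k(x)=\xi_k^{(1)}\cos x+\xi_k^{(2)}\sin x$, define

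$$v(\lambda,\tau)=-\frac{\lambda^2}2-B(\tau)+c_0\tau\Big[a\lambda+\xi_{-1}^{(1)}+\vartheta(|\lambda|)\sum_{k\ge0}\chi_k(\tau)\,b_k\,\zeta_k(\lambda/h_k)\Big], \tag{10}$$

and set $R(w)=\sup_{z\in\mathbb R^2}\{v(z)-\langle z,w\rangle\}$.

**Proposition 1** (Regularity of the instances)**.** *For a small absolute constant $c_0>0$, every such instance has the following properties.*

*(a) $R$ is convex with a 2-Lipschitz gradient. Each tilted problem has the unique minimizer $w_\tau=\nabla v(\lambda,\tau)$ and the value $V_\tau(\lambda)=v(\lambda,\tau)$.*

*(b) Assumption 1 holds, Φ is affine with slope $c_0a$, and $\Phi-\Delta_\tau\le\frac3{2\alpha}b(\tau)$ for $\tau\in(0,1]$.*

*(c) If $b(\tau)=\tau^{\theta/(1-\theta)}$, then (3) holds on every bounded set, with κ depending only on θ and that set. If $\theta=1/2$, then $R$ is $\frac23$-strongly convex and Assumption 2 holds.*

### 6.2 What the tilts cannot reveal

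**Theorem 4** (Averaging and the Osgood condition are necessary)**.**

*(a) For $b(\tau)=\tau$, there is an instance on which, for almost every λ, $d_\tau(\lambda)$ has no limit as $\tau\downarrow0$ and*

$$\limsup_{n\to\infty}\sqrt{n/\log\log n}\;|\bar d_n(\lambda)-\nabla\Phi(\lambda)|>0.$$

*(b) Let $b$ be any gauge that is not Osgood. For every rule, even one that sees the solves at all $\tau\in[-1,1]$, there is an instance on which its output differs from $\nabla\Phi(\lambda)$ for almost every λ.*

Theorems 1 and 4(b) together give the criterion in the title. Theorem 4(a) shows that (6) is sharp at the critical exponent. These instances use infinitely many scales, but finitely many suffice against a finite budget.

**Theorem 5** (Finite budgets on definable instances)**.** *Let $b(\tau)=\tau^{\theta/(1-\theta)}$ with $0<\theta\le1/2$, let $X$ have any law on $(0,1)$, and let $n\ge1$. For every possibly randomized rule as below, there is a definable instance on which its error at $X$ is at least ε with probability at least $1/4$. With an absolute constant $c>0$:*

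*(a) $\varepsilon=c/\sqrt n$ if $\theta=1/2$ and the rule makes at most $n$ solves;*

*(b) $\varepsilon=c/\sqrt n$ if $\theta=1/2$ and all its nonzero tilts satisfy $|\tau|\ge2^{1-n}$, however many it uses;*

*(c) $\varepsilon=c\sqrt{1-2\theta}$ if $\theta<1/2$ and it makes at most $n$ solves, however large $n$ is.*

Part (a) matches Theorem 3. The instances satisfy Assumption 1 of Anonymous (2027) in full, with constants depending only on θ.

**The bias–accuracy tradeoff.** Suppose $\theta=1/2$ and each solve has error δ in $w$ and in the adjoint. Anonymous (2027) obtains pathwise error $O(\sqrt\delta)$. For fixed $m$ and Lipschitz $\nabla\Phi$, the best worst-case root-mean-square error of the *gradient* is instead of order $1/\sqrt{\log(1/\delta)}$.

For the upper bound, stop the tilts of Theorem 3 at δ. Solver errors then add at most $\frac1n\sum_i2\delta/t_i\le4/n$. For the lower bound, our instances have $\|w_\tau-w_0\|\le\frac32|\tau|$. A solver may therefore return $w_0$ whenever $|\tau|<2\delta/3$, and Theorem 5(b) applies.

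## 7 CONCLUSION AND LIMITATIONS

Tilted solves at one outer point determine the hypergradient throughout a bias class exactly when its gauge is Osgood. At quadratic growth, they determine it at the rate of a sample mean.

Our results assume global solves and a feasible set independent of λ. The lower bounds concern a fixed outer point, so they do not restrict finite differences in λ or averaging over nearby points. The required tilts are exponentially small in $\varepsilon^{-2}$, which Theorem 5(b) shows to be unavoidable in the worst case. We give no rate for $r(\tau)$ when Φ is merely Lipschitz. We also do not claim that the field in Theorem 2 has a closed graph.

## A SUPPLEMENTARY PROOFS FOR THE MAIN THEORY

We first prove a cancellation lemma on the line. We then localize it to obtain Theorem 1, and finally specialize to quadratic valleys.

Testing the problem at $y$ with a minimizer at $x$ gives, for $\tau\in[0,1]$ and every choice of that minimizer,

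$$V_\tau(y)\le V_\tau(x)+\langle u_\tau(x),y-x\rangle+\tfrac\beta2\|y-x\|^2. \tag{11}$$

Hence $V_\tau$ is semiconcave and locally Lipschitz, and $u_\tau=\nabla V_\tau$ wherever the gradient exists.

### A.1 Cancellation across tilts

**Lemma 1** (One-sided law of the iterated logarithm)**.** *Let $b$ be Osgood. Suppose $\psi_k:\mathbb R\to\mathbb R$ satisfies $|\psi_k|\le b_k$ and $\psi_k(x)-x^2/\tau_k$ is concave. Then for almost every $x$,*

$$M_n(x):=\sum_{k<n}\omega_k\psi_k'(x)=O\big(\sqrt{I_n\log\log I_n}\big).$$

*Proof.* Put $s_k=\sqrt{\omega_k}$ and $\Psi_k=s_k\psi_k$. Let $Y_k$ be the right derivative of $\Psi_k$, so that $M_n=\sum_{k<n}s_kY_k$. Then $|\Psi_k|\le h_k$ and $\Psi_k-x^2/h_k$ is concave. It follows that

$$|Y_k|\le3,\qquad Y_k(x+\epsilon)\le Y_k(x)+2\epsilon/h_k\quad(\epsilon>0).$$

The first bound comes from $\Psi_k(x\pm h_k)\le\Psi_k(x)\pm h_kY_k(x)+h_k$. Below, expectations refer to the density $\frac12e^{-|x|}$.

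*Step 1: the next slope is nearly centered under exponential weighting.* Fix $j\le l$ and $t\in\mathbb R$, and set

$$Z=M_l-M_j,\qquad\rho(x)=\tfrac12e^{-|x|+tZ(x)},\qquad A=1+2|t|\sum_{j\le k<l}s_k/h_k.$$

For $t\ge0$ we have $\rho(x+\epsilon)\le e^{A\epsilon}\rho(x)$. For $t\le0$ we have $\rho(x-\epsilon)\le e^{A\epsilon}\rho(x)$. The difference between ρ and a translate has integral zero, so its $L^1$ norm is twice that of its positive part. In both cases,

$$\|\rho(\cdot+\epsilon)-\rho\|_{L^1}\le2(e^{A\epsilon}-1)\textstyle\int\rho.$$

A change of variables gives

$$\int\rho(x)\,\frac{\Psi_l(x)-\Psi_l(x-\epsilon)}{\epsilon}\,dx=\int\Psi_l(x)\,\frac{\rho(x)-\rho(x+\epsilon)}{\epsilon}\,dx.$$

Letting $\epsilon\downarrow0$, with dominated convergence on the left, yields $|\mathbb E[e^{tZ}Y_l]|\le2Ah_l\,\mathbb Ee^{tZ}$.

*Step 2: sub-Gaussian increments.* For $|Y|\le3$, convexity gives $e^{qY}\le\cosh3q+\frac Y3\sinh3q$. Take $q=ts_l$, and use $|\tanh 3q|\le3|q|$ and $\cosh3q\le e^{9q^2/2}$. Step 1 then gives

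$$\frac{\mathbb Ee^{t(M_{l+1}-M_j)}}{\mathbb Ee^{t(M_l-M_j)}}\le\exp\Big(\tfrac92t^2s_l^2+2|t|s_lh_l+4t^2\sum_{j\le k<l}s_ks_l\,2^{-(l-k)/2}\Big).$$

Multiply over $j\le l<n$, and write $\sigma^2=I_n-I_j$. By Cauchy–Schwarz, $\sum_l s_lh_l\le\sqrt2\,\sigma$, and the double sum is at most $\sigma^2/(\sqrt2-1)$. Therefore

$$\mathbb Ee^{t(M_n-M_j)}\le\exp(3|t|\sigma+15t^2\sigma^2).$$

Thus $\mathbb P(|M_n-M_j|>(3+u)\sigma)\le2e^{-u^2/60}$ for $u\ge0$. In particular, $M_n-M_j$ has sub-Gaussian norm $O(|I_n-I_j|^{1/2})$.

*Step 3: chaining.* We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). If the increments of a process have sub-Gaussian norm bounded by a metric, then with probability at least $1-2e^{-u^2}$ its oscillation is at most

$$C\Big(\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon+u\operatorname{diam}\Big),$$

where $N(\epsilon)$ is the covering number of the index set.

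In the metric $|I_n-I_j|^{1/2}$, the set $\{n\ge0:I_n\le T\}$ has diameter at most $\sqrt T$ and $N(\epsilon)\le1+T/\epsilon^2$. Since $M_0=0$,

$$\mathbb P\Big(\max_{I_n\le T}|M_n|>C'\sqrt T(1+u)\Big)\le2e^{-u^2}.$$

Take $T=2^i$ and $u=\sqrt{2\log i}$, and apply the Borel–Cantelli lemma. □

### A.2 Proof of the recovery theorem

*Proof of Theorem 1. Step 1: reduction to a line.* Outside a Borel null set, $G$ and all $V_{\tau_k}$ are differentiable. There $d_{\tau_k}=\nabla\Delta_{\tau_k}$ for every choice of minimizers.

The set $E_b$ is Borel, since by monotonicity the bias condition can be tested along $\tau_k$. Outside the null set above, the points of $E_b$ where a given coordinate violates (5) or (6) therefore form a Borel set. By Fubini's theorem it suffices to treat lines parallel to that coordinate. We may thus assume $m=1$.

*Step 2: localization.* The semiconcave function $G$ has a second-order expansion almost everywhere. Subtract this expansion from (11). Up to a null set, $E_b$ is then a countable union of Borel sets $E$ of the following kind. The set $E$ lies in an open interval $J$ with compact closure in $U$, and for some $C>0$ and all $x\in E$, $y\in J$, $k\ge0$,

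$$|\Phi(y)-\Phi(x)|\le C|y-x|,\qquad0\le\Phi(x)-\Delta_{\tau_k}(x)\le Cb_k,$$

$$\Delta_{\tau_k}(y)\le\Delta_{\tau_k}(x)+d_{\tau_k}(x)(y-x)+\frac C{\tau_k}(y-x)^2. \tag{12}$$

Fix one such $E$. Extend $\Phi|_E$ to a $C$-Lipschitz function φ on ℝ, and let $\varphi_k(x)=\tau_k^{-1}\int_x^{x+\tau_k}\varphi$. Then $|\varphi_k-\varphi|\le C\tau_k\le Cb_k$, and $\varphi_k'$ is $(2C/\tau_k)$-Lipschitz.

Put $\psi_k=\Delta_{\tau_k}-\varphi_k$ and $e_k=d_{\tau_k}-\varphi_k'$. For $x,y\in E$,

$$|\psi_k(x)|\le2Cb_k,\qquad\psi_k(y)\le Q_{k,x}(y):=\psi_k(x)+e_k(x)(y-x)+\frac{2C}{\tau_k}(y-x)^2. \tag{13}$$

*Step 3: extension beyond $E$.* Let $\tilde\psi_k$ be the infimum of all quadratics $Q$ with leading coefficient $2C/\tau_k$ such that $Q\ge\psi_k$ on $E$ and $Q\ge-20Cb_k$ on ℝ. A quadratic with minimum value $2Cb_k$ is admissible wherever its vertex lies. Hence $-20Cb_k\le\tilde\psi_k\le2Cb_k$. Also, $\tilde\psi_k-2Cx^2/\tau_k$ is an infimum of affine functions. Lemma 1 therefore applies to $\tilde\psi_k/(20C)$.

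Let $x\in E$ be a density point of $E$ at which φ and all $\tilde\psi_k$ are differentiable. For large $k$, there are points $y\in E$ on both sides of $x$ with $h_k\le|y-x|\le2h_k$. Using the side where $e_k(x)(y-x)\le0$ in (13) gives $|e_k(x)|h_k\le12Cb_k$. Consequently,

$$\min Q_{k,x}=\psi_k(x)-\frac{\tau_ke_k(x)^2}{8C}\ge-20Cb_k.$$

So $Q_{k,x}$ is admissible, and it touches $\tilde\psi_k$ from above at $x$. Thus $\tilde\psi_k'(x)=e_k(x)$ for all large $k$.

*Step 4: conclusion.* By Lemma 1, for almost every $x\in E$,

$$\bar d_n(x)=\frac1{I_n}\sum_{k<n}\omega_k\varphi_k'(x)+O\Big(\sqrt{\log\log I_n/I_n}\Big).$$

At the points considered, $\varphi_k'(x)\to\varphi'(x)=\Phi'(x)$. Since $I_n\to\infty$, this proves (5). If $\Phi'$ is locally Hölder, enlarge $C$ and take $\varphi=\Phi$ on $J$. Then $\sum_k|\varphi_k'(x)-\Phi'(x)|<\infty$, which proves (6). □

*Remark 1* (Sharper valleys)*.* Suppose $\Phi-\Delta_\tau\le\eta_\tau$ on $U$, with $0<\eta_\tau=o(\tau)$. Let Φ be differentiable at $x$, and let $G$ have a second-order expansion there. By Alexandrov's theorem, the latter holds almost everywhere. Then (12) holds near $x$ for all τ, in any dimension. Taking $\|y-x\|=\sqrt{\tau\eta_\tau}$ gives $\|d_\tau(x)-\nabla\Phi(x)\|\le(1+C)\sqrt{\eta_\tau/\tau}+o(1)\to0$.

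### A.3 Proof of the chain rule

The next estimates are standard; compare Anonymous (2027, Corollary 1) and Yang et al. (2026, Proposition 3.2).

**Lemma 2** (Quadratic-valley estimates)**.** *Under Assumptions 1–2, for $x,y\in U$, $\tau\in(0,1]$, and every choice of minimizers, we have $0\le\Phi-\Delta_\tau\le K\tau$, $\|d_\tau\|\le K$, and*

$$\Delta_\tau(y)\le\Delta_\tau(x)+\langle d_\tau(x),y-x\rangle+\frac K\tau\|y-x\|^2. \tag{14}$$

*Both $\Delta_\tau$ and Φ are $K$-Lipschitz.*

*Proof.* Write $g=\mathcal L_{\rm tr}$. Let $w\in S(x)$, and let $w'$ be a nearest point of $S(y)$. By (3) and $g(w,x)\le g(w',x)$,

$$\kappa^{-2}\|w-w'\|^2\le[g(w,y)-g(w',y)]-[g(w,x)-g(w',x)]\le L\|w-w'\|\,\|y-x\|.$$

Hence $\|w-w'\|\le\kappa^2L\|y-x\|$. Expanding $G(y)=g(w',y)$ around $x$ gives

$$G(y)\ge G(x)+\langle\nabla_\lambda g(w,x),y-x\rangle-(\tfrac\beta2+\kappa^2L^2)\|y-x\|^2.$$

Together with (11), this proves (14). It also shows that $\nabla_\lambda g(w,x)=\nabla G(x)$ for every $w\in S(x)$.

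Now let $\bar w\in S(x)$ be nearest to $w_\tau$, at distance $\ell$. Optimality of $w_\tau$ gives $\kappa^{-2}\ell^2\le\tau L\ell$, so $\ell\le\kappa^2L\tau$. Therefore

$$\Phi-\Delta_\tau\le\mathcal L_{\rm val}(\bar w,x)-\mathcal L_{\rm val}(w_\tau,x)\le K\tau.$$

Reading $u_0$ at $\bar w$ gives $\|d_\tau\|\le L+L\ell/\tau\le K$. Since $\Delta_\tau$ is locally Lipschitz with gradient $d_\tau$ almost everywhere, it is $K$-Lipschitz, and so is its limit Φ. □

*Proof of Theorem 2.* By Lemma 2 and Rademacher's theorem, $E_b$ has full measure. Theorem 1 gives the first claim.

For (7), first suppose γ is 1-Lipschitz on a compact interval, and extend it to ℝ by constants. Put $\varphi=\Phi\circ\gamma$ and $f_k=\Delta_{\tau_k}\circ\gamma$. For rational $\epsilon\ne0$, define

$$\psi_k(t)=\frac1{\epsilon\tau_k}\int_t^{t+\epsilon\tau_k}(f_k-\varphi),\qquad q_k(t)=\frac{f_k(t+\epsilon\tau_k)-f_k(t)}{\epsilon\tau_k}.$$

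Then $|\psi_k|\le K\tau_k$, and $\psi_k'$ is $4K/(|\epsilon|\tau_k)$-Lipschitz. After division by a constant, Lemma 1 gives $\frac1n\sum_{k<n}\psi_k'\to0$ almost everywhere. Since $q_k-\psi_k'$ is a difference quotient of φ, we obtain $\frac1n\sum_{k<n}q_k(t)\to\varphi'(t)$ almost everywhere.

Fix $t$ at which this holds for every rational $\epsilon\neq0$ and $\dot\gamma(t)$ exists. For $\epsilon>0$, inequality (14) and $\|d_{\tau_k}\|\le K$ give

$$q_k(t)\le\langle d_{\tau_k}(\gamma(t)),\dot\gamma(t)\rangle+K\epsilon+o(1).$$

For $\epsilon<0$ the reverse inequality holds. Average over $k$, and then let $\epsilon\to0$ from each side. This proves (7), with an exceptional set that does not depend on the minimizers.

A general γ is $\tilde\gamma\circ s$, where $s$ is arclength and $\tilde\gamma$ is 1-Lipschitz. Where $s'(t)=0$, both sides of (7) vanish. Almost every $t$ with $s'(t)>0$ is mapped by $s$ outside the exceptional null set of $\tilde\gamma$. There (7) follows from the ordinary chain rule. □

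### A.4 Proof of the dimension-free bound

*Proof of Theorem 3.* Write $e_t=d_t-\nabla\Phi$. Almost everywhere, $e_t=\nabla(\Delta_t-\Phi)$ and $\|e_t\|\le2K$. Also $-Kt\le\Delta_t-\Phi\le0$.

Let $s\le\tau$, and let $f$ be $K$-Lipschitz with $f-\frac Ks\|\cdot\|^2$ concave. We claim that

$$|\mathbb E\langle\nabla f(X),e_t(X)\rangle|\le K^2\min\{2,\;3mt/s\}. \tag{15}$$

The first bound is immediate. For the second, mollification lets us assume that $f$ is smooth near the support of $p$. The function $q=\operatorname{div}(p\nabla f)$ has integral zero and satisfies $q\le(2mK/s)p+K\|\nabla p\|$. Its positive and negative parts therefore each have integral at most $3mK/s$. Integration by parts writes the expectation as $\int(\Phi-\Delta_t)q$, which proves (15).

By (14), the claim applies to $f=\Delta_{t_i}$ with $s=t_i$. Hence

$$\sum_{j\ge i}|\mathbb E\langle d_{t_i},e_{t_j}\rangle|\le K^2\Big(2+\frac{3m}{2m-1}\Big)\le5K^2.$$

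With $\Gamma(t)=|\mathbb E\langle\nabla\Phi,e_t\rangle|$, it follows that

$$\mathbb E\Big\|\frac1n\sum_{i<n}e_{t_i}\Big\|^2\le\frac2{n^2}\sum_{i\le j<n}|\mathbb E\langle e_{t_i},e_{t_j}\rangle|\le\frac{10K^2}n+\frac2n\sum_{j<n}\Gamma(t_j).$$

For any smooth vector field $Y$ with compact support in $U$,

$$\Gamma(t)\le2K\|p\nabla\Phi-Y\|_{L^1}+Kt\|\operatorname{div}Y\|_{L^1}.$$

Such fields are dense in $L^1$, so $\Gamma(t)\to0$. This proves (8) with $r(\tau)=2\sup_{t\le\tau}\Gamma(t)$. If $\nabla\Phi$ is $(K/\tau)$-Lipschitz, then (15) applies to $f=\Phi$ with $s=\tau$, and it gives $\sum_j\Gamma(t_j)\le5K^2$. □

## B SUPPLEMENTARY PROOFS FOR THE LOWER BOUNDS

In this appendix, $C$ denotes absolute constants.

### B.1 Regularity of the instances

*Proof of Proposition 1.* Write $v=-\lambda^2/2-B(\tau)+c_0P$. At each τ, at most two summands in (10) are active. On the support of the $k$-th, $|\tau|$ and $b(|\tau|)$ are within a factor two of $\tau_k$ and $b_k$.

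That summand contributes $O(h_k^2)$ to $P$. Each λ-derivative multiplies this bound by $C/h_k$, and each τ-derivative multiplies it by $C/\tau_k$. The first derivatives of the oscillating part thus tend to zero uniformly as $\tau\to0$, and $v\in C^1(\mathbb R^2)$.

Since $B''\ge1$, we also have, for $\tau\ne0$,

$$|P_{\lambda\lambda}|\le C,\qquad|P_{\lambda\tau}|\le C\sqrt{B''(\tau)},\qquad|P_{\tau\tau}|\le CB''(\tau).$$

With $H=\operatorname{diag}(1,B''(\tau))$ and $c_0$ small, this gives

$$\tfrac12H\preceq-\nabla^2v\preceq\tfrac32H\qquad(\tau\ne0). \tag{16}$$

As $v$ is $C^1$, it is $\frac12$-strongly concave on $\mathbb R^2$, and $v+\frac32(\lambda^2/2+B)$ is convex.

(a) By conjugate duality, $R$ is convex with a 2-Lipschitz gradient. For $z=(\lambda,\tau)$ we have $F_\tau(w,\lambda)=R(w)+\langle z,w\rangle\ge v(z)$. Equality holds exactly when $w=\nabla v(z)$.

(b) The losses are affine in λ, and $\Phi(\lambda)=v_\tau(\lambda,0)=c_0(a\lambda+\xi^{(1)}_{-1})$. For $\tau\in(0,1]$, (16) gives

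$$0\le\Phi-\Delta_\tau\le\frac{3B(\tau)}{2\tau}\le\frac32\int_0^\tau\frac{b(s)}s\,ds\le\frac{3b(\tau)}{2\alpha}.$$

(c) Let $w_0=\nabla v(\lambda,0)$ and $z=(s,\tau)$. The definition of $R$ and the convexity noted after (16) give

$$\mathcal L_{\rm tr}(w,\lambda)-G(\lambda)\ge v(\lambda+s,\tau)-v(\lambda,0)-\langle z,w\rangle\ge\langle z,w_0-w\rangle-\tfrac32\big(\tfrac12s^2+B(\tau)\big).$$

Take $\alpha=\theta/(1-\theta)$. For $\|z\|\le1$, the subtracted term is at most $(3/\alpha)\|z\|^{1+\alpha}$. Choose $z$ along $w_0-w$, with norm a small multiple of $\|w-w_0\|^{1/\alpha}$. On a bounded set, the right side is then at least a constant times $\|w-w_0\|^{1/\theta}$.

For $\theta=1/2$ we have $H=I$. Then $\nabla v$ is $\frac32$-Lipschitz, so $R$ is $\frac23$-strongly convex and (3) holds globally. □

### B.2 Reduction to a translation problem

Draw the $\xi_k$, $k\ge-1$, independently from a density $\varrho^2$. Here $\varrho\ge0$ is a fixed smooth radial function supported in the unit disc. For $\lambda\in(0,1)$, define

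$$O_{-1}=\xi_{-1}+(a\lambda,0),\qquad O_k=\big(\zeta_k(\lambda/h_k),\ \zeta_k'(\lambda/h_k)+a\sqrt{\omega_k}\big)\quad(k\ge0).$$

**Lemma 3** (What a solve reveals)**.** *Fix $\lambda\in(0,1)$. The solve at $\tau\in[-1,1]$ is a function of λ, τ, $O_{-1}$, and the at most two $O_k$ with $\tau_k/2<|\tau|<2\tau_k$. This function does not depend on $a$. For any set $J$ of nonnegative integers, the laws $\mathbb P_a^J$ of $(O_{-1},(O_k)_{k\in J})$ satisfy*

$$\operatorname{TV}(\mathbb P^J_a,\mathbb P^J_{a'})\le C|a-a'|\Big(1+\sum_{k\in J}\omega_k\Big)^{1/2}. \tag{17}$$

*Proof.* By (10), $v$ and $v_\tau$ depend on the instance only through the first coordinates of the stated variables. Since $\sum_k\chi_k=1$ for $0<|\tau|\le1$ and $b_k/h_k=\omega_k^{-1/2}$,

$$v_\lambda(\lambda,\tau)=-\lambda+c_0\tau\sum_{k\ge0}\chi_k(\tau)\,\omega_k^{-1/2}\,O_k^{(2)}. \tag{18}$$

These quantities determine $w_\tau$, both losses, and their λ-derivatives. The $w$-gradients of the two losses are $(0,-\tau)$ and $(0,1)$ on every instance.

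The pair $(\zeta_k(x),\zeta_k'(x))$ is a rotation of $\xi_k$. The $O_k$ are therefore independent, and each has a translate of the density $\varrho^2$. Translating by $z$ moves ϱ by at most $\|z\|\,\|\nabla\varrho\|_{L^2}$ in $L^2$.

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. This proves (17) for finite $J$. The infinite case follows by taking the supremum over finite marginals. □

### B.3 Proofs of the impossibility theorems

*Proof of Theorem 4.* (a) Fix any $a$. Since $\chi_k(\tau_k)=1$, equation (18) gives

$$d_{\tau_k}(\lambda)-\nabla\Phi(\lambda)=c_0\,\zeta_k'(2^k\lambda).$$

For fixed λ, these errors are independent and identically distributed. They are bounded, centered, and nondegenerate. Almost surely they do not converge, and the Hartman–Wintner law of the iterated logarithm gives the stated positive limit superior. By Fubini's theorem, almost every instance has both properties at almost every λ.

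(b) Fix λ, and let $\mathbb P_a$ be the law of all the $O_k$. Since $\sum_k\omega_k<\infty$, inequality (17) makes $a\mapsto\mathbb P_a$ continuous in total variation. Let $\mathbb Q$ be a mixture, with positive weights, of the $\mathbb P_a$ over rational $a\in[-1,1]$. By continuity, every $\mathbb P_a$ is absolutely continuous with respect to $\mathbb Q$.

By Lemma 3, the output of the rule is a measurable function of λ and the $O_k$. The events $A_a=\{\text{output}=c_0a\}$ are disjoint, so only countably many have positive $\mathbb Q$-measure. Hence $\mathbb P_a(A_a)=0$ for all but countably many $a$.

Now draw $a$ uniformly from $[-1,1]$. At each λ, the rule is correct with probability zero. By Fubini's theorem, on almost every instance it is wrong at almost every λ. □

*Proof of Theorem 5.* Draw the $\xi_k$ as above and $a$ uniformly from $\{-\eta,\eta\}$, independently of $X$. Condition on $X$ and on the random seed of the rule. We claim that the laws of the output under the two signs are within $C\eta\sqrt{\mathcal I}$ in total variation, for the following values of $\mathcal I$.

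- In case (a), the $O_k$ with $k\ge0$ are identically distributed given $a$. Each newly revealed one is a fresh draw, whichever index the rule selects. The output can thus be simulated from $O_{-1}$ and $2n$ independent draws, and (17) gives $\mathcal I=1+2n$.
- In case (b), only $O_{-1},\dots,O_{n-1}$ are revealed, so $\mathcal I=1+n$.
- In case (c), we reveal every $O_k$. With $\alpha=\theta/(1-\theta)$, this gives $\mathcal I=1+\sum_{k\ge0}2^{-k(1-\alpha)}\le C/(1-2\theta)$.

Choose $\eta\le1$ to be a small absolute multiple of $\mathcal I^{-1/2}$, so that the distance is at most $1/4$. The two hypergradients are $\pm c_0\eta$, and no output is at distance less than $c_0\eta$ from both. The error is therefore at least $c_0\eta$ with probability at least $3/8$.

It remains to make the instance definable. Setting $\xi_k=0$ for $k\ge N$ changes only the solves with $0<|\tau|<2^{1-N}$. In case (b), take $N=n$. In the other cases the rule makes finitely many solves, so for large $N$ it requests such a tilt with probability at most $1/8$.

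After truncation, the error is still at least $c_0\eta$ with probability at least $1/4$. By averaging, some fixed truncated instance has the same property. Its function $v$ is built from finitely many piecewise polynomials, real powers, and trigonometric functions restricted to bounded intervals. Hence $v$, and with it $R$, is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. □
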